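# A short proof of solution existence criteria for nonsmooth robust optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung, Chuong and Anh characterized the solvability of a class of nonsmooth robust optimization problems in $\mathbb R^n$ by means of three sets of asymptotic values. We give a short proof of their characterization. We keep their Lipschitz, semicontinuity and subdifferential closedness assumptions, and we need their constraint qualification only outside a ball. The proof uses one penalty, which depends only on the norm. When the objective is bounded below and a sublevel set is unbounded, the penalized minimizers form a weak Palais–Smale sequence inside the extended tangency variety. This replaces both constructions of the earlier proof, namely Ekeland's principle and minimization over spheres. Under the same assumptions, and for an objective bounded below, it also gives the equivalence of robust properness, robust M-tameness and the two robust Palais–Smale conditions at a sublevel.

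**Keywords** Robust optimization · Solution existence · Radial penalty · Extended tangency variety · Palais–Smale condition · Limiting subdifferential

## 1 Introduction

A continuous function that is bounded below on a closed set fails to attain its infimum only if its minimizing sequences escape to infinity. Many existence criteria therefore impose first-order conditions at infinity. This paper concerns such criteria for the uncertain problem

$$\min_{x\in\mathbb R^n}\{f(x,\tau)\mid x\in\Omega,\ h_i(x,u_i)\le 0,\ i=1,\dots,m\}.\tag{U}$$

Here $\Omega\subset\mathbb R^n$ is closed, the parameters $\tau$ and $u_i$ range over nonempty compact subsets $\mathcal T$ and $\mathcal V_i$ of Euclidean spaces, and $f$ and $h_i$ are real-valued. The robust counterpart of (U) is

$$\min_{x\in S}F(x),\qquad F(x):=\max_{\tau\in\mathcal T}f(x,\tau),\tag{P}$$

where

$$S:=\{x\in\Omega\mid h_i(x,u_i)\le0\ \ \forall u_i\in\mathcal V_i,\ i=1,\dots,m\}.$$

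We assume that $S\neq\emptyset$ and write $\alpha^*:=\inf_S F$.

Hung, Chuong and Anh [6] studied (P) under the assumptions (A) and (B) recalled in Sect. 3. Their main theorem [6, Theorem 5.2] also assumes a constraint qualification at every feasible point. It says that (P) is solvable exactly when $\alpha^*$ is finite and, at the sublevel of some feasible point, every asymptotic value is a critical value. The asymptotic values may be taken in the Palais–Smale, weak Palais–Smale or tangency sense. Most of the work is done in the proof of [6, Theorem 4.1], which relates these three notions to properness.

These results have several predecessors. For unconstrained polynomial problems, semialgebraic geometry shows that tangency values at infinity are weak Palais–Smale values [8]. This inclusion fails for general data [6, Example 4.2]. Kim, Mordukhovich, Pham and Tuyen [7] treated locally Lipschitz vector problems by two separate constructions. Ekeland's principle on the exterior of a ball, with suitably matched radii and tolerances, produces a weak Palais–Smale sequence. Minimization over spheres, followed by a multiplier rule with an equality constraint, produces a sequence of tangency points. This scheme is followed in [6] and by Liu, Li and Mastroeni [9], and it is the simplest earlier proof that we know.

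We show that one construction suffices for (P). Given a distant feasible point $a$, we minimize

$$F(x)+\Big(\frac{\|x\|^2}{\|a\|^2}-1\Big)^2\quad\text{over }x\in S,\ \|x\|\ge\tfrac12\|a\|.\tag{1.1}$$

The penalty vanishes at $a$, so the minimizer stays in the sublevel set of $a$. Its gradient is parallel to $x$, which gives tangency. It depends only on the ratio $\|x\|/\|a\|$, which gives the weak Palais–Smale estimate. Theorems 4.1, 5.1 and 5.2 of [6] then follow in a few lines each, and we keep their numbers. In Theorem 5.2 we need the constraint qualification only outside a ball. No result of [6] is used, and the required multiplier rule is proved from three textbook facts.

Several ingredients are known. Working at the limit inferior of $F$ at infinity is customary in proofs that Palais–Smale conditions imply coercivity; see [2, 11, 12] for that subject and [6, 7] for the present one. Replacing Ekeland's principle in finite dimensions by a coercive perturbation is an idea of Hiriart-Urruty [5], and smooth perturbations underlie the Borwein–Preiss principle [1]. Our contribution is the choice (1.1), a softened form of the sphere constraint in [6, 7], and the observation that it yields both kinds of sequence at once.

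Section 2 lists the facts that we quote. Section 3 contains the multiplier rule and the penalty argument. The asymptotic conditions are compared in Sect. 4, the existence theorems are proved in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{co}$ for the convex hull. A vector $v$ is a *regular subgradient* of a function $\varphi$ at a point $z$ where $\varphi$ is finite if

$$\varphi(x)\ge\varphi(z)+\langle v,x-z\rangle+o(\|x-z\|).$$

The *limiting subdifferential* $\partial\varphi(z)$ consists of all limits of regular subgradients at points $z_k\to z$ with $\varphi(z_k)\to\varphi(z)$. In particular, it contains the regular subgradients at $z$. The *limiting normal cone* $N(z;\Omega)$ is the limiting subdifferential of the indicator function of $\Omega$. These definitions agree with those in [6]; see [10, Chapter 8].

Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We use the following facts.

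**(F1)** (See [10, Theorem 9.13 and Exercise 8.8].) The set $\partial\varphi(z)$ is nonempty, and the norms of its elements do not exceed any Lipschitz constant of $\varphi$ near $z$. If $p$ is of class $C^1$, then $\partial(\varphi+p)(z)=\partial\varphi(z)+\nabla p(z)$.

**(F2)** (Fermat's rule; see [10, Theorems 8.15 and 9.13].) If $z$ is a local minimizer of $\varphi$ on $\Omega$, then $0\in\partial\varphi(z)+N(z;\Omega)$.

**(F3)** (Clarke's gradient formula; see [10, Theorem 9.61].) One has

$$\operatorname{co}\partial\varphi(z)=\operatorname{co}\{\lim\nabla\varphi(z_k)\mid z_k\to z,\ \varphi\text{ is differentiable at }z_k\}.$$

In particular, $\operatorname{co}\partial(-\varphi)(z)=-\operatorname{co}\partial\varphi(z)$.

## 3 Radial penalization and the extended tangency variety

To treat the objective and the constraints together, put $h_0:=f$ and $\mathcal V_0:=\mathcal T$. For $i=0,\dots,m$, let

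$$H_i(x):=\max_{u\in\mathcal V_i}h_i(x,u),\qquad \mathcal V_i(x):=\{u\in\mathcal V_i\mid h_i(x,u)=H_i(x)\},$$

$$D_i(x):=\operatorname{co}\bigcup_{u\in\mathcal V_i(x)}\partial_xh_i(x,u),$$

where $\partial_x$ is the limiting subdifferential in $x$. Thus $H_0=F$. The standing assumptions of [6] are the following, for each $z\in\mathbb R^n$ and $i=0,\dots,m$.

**(A)** There are a neighborhood $U$ of $z$ and $L>0$ such that $h_i(x,\cdot)$ is upper semicontinuous for each $x\in U$, and $h_i(\cdot,u)$ is $L$-Lipschitz on $U$ for each $u\in\mathcal V_i$.

**(B)** If $(z_k,u_k,v_k)\to(z,u,v)$ with $u_k\in\mathcal V_i$, $v_k\in\partial_xh_i(z_k,u_k)$ and $u\in\mathcal V_i(z)$, then $v\in\partial_xh_i(z,u)$.

Under (A), the maxima above are attained, each $H_i$ is locally Lipschitz, each $D_i(x)$ is nonempty, and $S$ is closed. For $x\in S$ and $\mu=(\mu_0,\dots,\mu_m)\in\mathbb R^{m+1}_+$, we abbreviate

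$$\mathcal L(x,\mu):=\sum_{i=0}^m\mu_iD_i(x)+N(x;\Omega),$$

$$M(x):=\{\mu\in\mathbb R^{m+1}_+\mid\mu_iH_i(x)=0,\ i=1,\dots,m\}.$$

In this notation, the first-order concepts of [6] read as follows.

**Definition 3.1**

(i) The *extended tangency variety* is
$$\Lambda(\mathrm P):=\{x\in S\mid 0\in\mathcal L(x,\mu)+\lambda x\text{ for some nonzero }(\mu,\lambda)\in M(x)\times\mathbb R\}.$$

(ii) The *extended Rabier function* is
$$\mathcal R(x):=\inf\{\|v\|\mid v\in\mathcal L(x,\mu),\ \mu\in M(x),\ \mu_0=1\},\qquad x\in S.$$

(iii) The *robust qualification* (RQ) holds at $x\in S$ if $0\notin\mathcal L(x,\mu)$ for every nonzero $\mu\in\mathbb R^{m+1}_+$ with $\mu_0=0$. The condition $(\mathrm{RQ})_\infty$ means that (RQ) holds at all points of $S$ outside some ball.

We first prove a Fritz John rule. It is essentially known (cf. [3, Theorem 3.3]), and the argument adapts Clarke's treatment of multipliers and pointwise maxima [4, Sects. 2.8 and 6.1].

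**Lemma 3.1** *Assume (A) and (B). Let $p:\mathbb R^n\to\mathbb R$ be of class $C^1$, and let $z$ be a local minimizer of $F+p$ on $S$. Then there is a nonzero $\mu\in M(z)$ such that*

$$0\in\mathcal L(z,\mu)+\mu_0\nabla p(z).$$

*If (RQ) holds at $z$, one can take $\mu_0=1$.*

**Proof** Replace $f$ by $f+p-F(z)-p(z)$. This leaves $\mathcal V_0(\cdot)$ unchanged. By (F1), it preserves (A) and (B) and translates $D_0(z)$ by $\nabla p(z)$. We may therefore assume that $p=0$ and $F(z)=0$.

Put $G:=\max_{0\le i\le m}H_i$ and $I:=\{i\in\{0,\dots,m\}\mid H_i(z)=0\}$. We have $G(z)=0$, and any point of $\Omega$ with $G<0$ is feasible and has $F<0$. Hence $z$ is a local minimizer of $G$ on $\Omega$, and (F2) gives $0\in\partial G(z)+N(z;\Omega)$. Since the sets $D_i(z)$ are convex, the first assertion will follow from

$$\partial G(z)\subset\operatorname{co}\bigcup_{i\in I}D_i(z),\tag{3.1}$$

with the convex weights as $\mu_i$ for $i\in I$, and $\mu_i=0$ otherwise.

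By (F3), it suffices to show that every limit $v=\lim\nabla G(z_k)$ with $z_k\to z$ lies in the right side of (3.1). After passing to a subsequence, there are a fixed index $i$ and points $u_k\to u$ in $\mathcal V_i$ such that $G(z_k)=h_i(z_k,u_k)$. By (A),

$$0\ge H_i(z)\ge h_i(z,u)\ge\limsup_{k\to\infty} h_i(z,u_k)=\lim_{k\to\infty} h_i(z_k,u_k)=G(z)=0.$$

Thus $i\in I$ and $u\in\mathcal V_i(z)$.

Since $-h_i(\cdot,u_k)\ge-G$ with equality at $z_k$, the vector $-\nabla G(z_k)$ is a regular subgradient of $-h_i(\cdot,u_k)$ at $z_k$. So (F3) gives $\nabla G(z_k)\in\operatorname{co}\partial_xh_i(z_k,u_k)$. By Carathéodory's theorem, $\nabla G(z_k)$ is a convex combination of $n+1$ elements of $\partial_xh_i(z_k,u_k)$. These elements remain bounded by (A) and (F1). Along a further subsequence the elements and their weights converge, and (B) yields $v\in\operatorname{co}\partial_xh_i(z,u)\subset D_i(z)$. This proves (3.1).

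Finally, (RQ) at $z$ excludes $\mu_0=0$. As $N(z;\Omega)$ is a cone, we may then divide by $\mu_0$. $\square$

The next result is the core of the paper. For $\bar y\in\mathbb R$, write $S_{\bar y}:=\{x\in S\mid F(x)\le\bar y\}$.

**Proposition 3.1** *Assume (A), (B) and $\alpha^*>-\infty$. Let $\bar y\in\mathbb R$ be such that $S_{\bar y}$ is unbounded, and put*

$$\omega:=\liminf_{x\in S_{\bar y},\ \|x\|\to\infty}F(x)\in[\alpha^*,\bar y].\tag{3.2}$$

*Then there is a sequence $\{x_k\}\subset S_{\bar y}\cap\Lambda(\mathrm P)$ with $\|x_k\|\to\infty$ and $F(x_k)\to\omega$. If $(\mathrm{RQ})_\infty$ holds, the same sequence satisfies $\|x_k\|\mathcal R(x_k)\to0$.*

**Proof** Choose nonzero $a_k\in S_{\bar y}$ with $\|a_k\|\to\infty$ and $F(a_k)\to\omega$, and put

$$p_k(x):=\Big(\frac{\|x\|^2}{\|a_k\|^2}-1\Big)^2.$$

The closed set $\{x\in S\mid\|x\|\ge\|a_k\|/2\}$ contains $a_k$. On this set $F+p_k$ is continuous, and it is coercive because $F\ge\alpha^*$. Let $x_k$ be a minimizer there, and let $t_k:=\|x_k\|^2/\|a_k\|^2$. Comparison with $a_k$ gives

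$$F(x_k)+(t_k-1)^2\le F(a_k).\tag{3.3}$$

In particular, $x_k\in S_{\bar y}$. Since $\|x_k\|\to\infty$, (3.2) gives $\liminf F(x_k)\ge\omega$. The right side of (3.3) tends to $\omega$, so

$$F(x_k)\to\omega\qquad\text{and}\qquad t_k\to1.$$

After discarding finitely many terms, we thus have $\|x_k\|>\|a_k\|/2$. Then $x_k$ is a local minimizer of $F+p_k$ on $S$. Moreover,

$$\nabla p_k(x_k)=\frac{4(t_k-1)}{\|a_k\|^2}\,x_k$$

is a multiple of $x_k$, so Lemma 3.1 shows that $x_k\in\Lambda(\mathrm P)$. Under $(\mathrm{RQ})_\infty$, the lemma applies with $\mu_0=1$ for all large $k$, and therefore

$$\|x_k\|\mathcal R(x_k)\le\|x_k\|\,\|\nabla p_k(x_k)\|=4t_k|t_k-1|\to0.\qquad\square$$

## 4 Equivalence of the asymptotic robust conditions

We now recall the asymptotic notions of [6]. Fix $\bar y\in\mathbb R$, and call a sequence $\{x_k\}$ *escaping* if it lies in $S_{\bar y}$ and $\|x_k\|\to\infty$. The three sets of asymptotic values are

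$$\begin{aligned}
\widetilde K^\infty_{\bar y}(\mathrm P)&:=\{y\in\mathbb R\mid F(x_k)\to y\text{ for some escaping }\{x_k\}\text{ with }\mathcal R(x_k)\to0\},\\
K^\infty_{\bar y}(\mathrm P)&:=\{y\in\mathbb R\mid F(x_k)\to y\text{ for some escaping }\{x_k\}\text{ with }\|x_k\|\mathcal R(x_k)\to0\},\\
T^\infty_{\bar y}(\mathrm P)&:=\{y\in\mathbb R\mid F(x_k)\to y\text{ for some escaping }\{x_k\}\subset\Lambda(\mathrm P)\}.
\end{aligned}$$

Clearly $K^\infty_{\bar y}(\mathrm P)\subset\widetilde K^\infty_{\bar y}(\mathrm P)$. Hence, under (A), (B), $(\mathrm{RQ})_\infty$ and $\alpha^*>-\infty$, Proposition 3.1 gives

$$S_{\bar y}\text{ is unbounded}\ \Longrightarrow\ \omega\in\widetilde K^\infty_{\bar y}(\mathrm P)\cap K^\infty_{\bar y}(\mathrm P)\cap T^\infty_{\bar y}(\mathrm P).\tag{4.1}$$

**Definition 4.1** The problem (U) is *robust proper at the sublevel* $\bar y$ if $|F(x_k)|\to\infty$ along every escaping sequence. It is *robust coercive* if $F(x_k)\to+\infty$ whenever $x_k\in S$ and $\|x_k\|\to\infty$.

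Taking $\bar y=F(\bar x)$ with $\bar x\in S$ in the following statement gives [6, Theorem 4.1].

**Theorem 4.1** *Assume (A), (B), $(\mathrm{RQ})_\infty$ and $\alpha^*>-\infty$. For every $\bar y\in\mathbb R$, the following are equivalent:*

(i) *(U) is robust proper at the sublevel $\bar y$.*

(ii) *$\widetilde K^\infty_{\bar y}(\mathrm P)=\emptyset$ (the robust Palais–Smale condition).*

(iii) *$K^\infty_{\bar y}(\mathrm P)=\emptyset$ (the weak robust Palais–Smale condition).*

(iv) *$T^\infty_{\bar y}(\mathrm P)=\emptyset$ (robust M-tameness).*

(v) *$S_{\bar y}$ is bounded.*

**Proof** If $S_{\bar y}$ is bounded, there is no escaping sequence, so (i)–(iv) hold. If it is unbounded, then (i) fails because $\alpha^*\le F\le\bar y$ on $S_{\bar y}$, and (ii)–(iv) fail by (4.1). $\square$

## 5 Existence of robust optimal solutions

We begin with the sufficient conditions of [6, Theorem 5.1].

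**Theorem 5.1** *Assume (A), (B), $(\mathrm{RQ})_\infty$ and $\alpha^*>-\infty$, and let $\bar x\in S$. If (U) is robust coercive, or if one of the conditions of Theorem 4.1 holds with $\bar y=F(\bar x)$, then (P) has an optimal solution.*

**Proof** The set $S_{F(\bar x)}$ is nonempty and closed. It is bounded, by coercivity or by Theorem 4.1. So $F$ has a minimizer on it, and this point solves (P). $\square$

The main theorem compares the asymptotic values with the critical values

$$C_{\bar y}(\mathrm P):=\{F(x)\mid x\in S_{\bar y},\ \mathcal R(x)=0\}.$$

It contains [6, Theorem 5.2], where (RQ) is assumed at every point of $S$.

**Theorem 5.2** *Assume (A), (B) and $(\mathrm{RQ})_\infty$. The following are equivalent:*

(i) *(P) has an optimal solution.*

(ii) *$\alpha^*>-\infty$, and $\widetilde K^\infty_{F(\bar x)}(\mathrm P)\subset C_{F(\bar x)}(\mathrm P)$ for some $\bar x\in S$.*

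(iii) *$\alpha^*>-\infty$, and $K^\infty_{F(\bar x)}(\mathrm P)\subset C_{F(\bar x)}(\mathrm P)$ for some $\bar x\in S$.*

(iv) *$\alpha^*>-\infty$, and $T^\infty_{F(\bar x)}(\mathrm P)\subset C_{F(\bar x)}(\mathrm P)$ for some $\bar x\in S$.*

**Proof** Let $\bar x$ solve (P). Then $\alpha^*=F(\bar x)$ is finite and $S_{F(\bar x)}$ is the solution set. Suppose that $y$ belongs to one of the three sets of asymptotic values at this sublevel. The corresponding escaping sequence consists of solutions. Hence $y=\alpha^*$, and (RQ) holds at some term $z$ of the sequence. Lemma 3.1 with $p=0$ gives $\mathcal R(z)=0$, so $y=F(z)\in C_{F(\bar x)}(\mathrm P)$. Thus (i) implies (ii), (iii) and (iv).

Conversely, let one of (ii)–(iv) hold with the point $\bar x$, and suppose that (P) has no solution. Then $F(\bar x)>\alpha^*$, so a minimizing sequence eventually lies in $S_{F(\bar x)}$. Its norms tend to infinity, since any cluster point would be a solution. Hence $S_{F(\bar x)}$ is unbounded, and the number $\omega$ in (3.2), with $\bar y=F(\bar x)$, equals $\alpha^*$. By (4.1) and the assumed inclusion,

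$$\alpha^*\in C_{F(\bar x)}(\mathrm P)\subset F(S).$$

So the infimum is attained, a contradiction. $\square$

**Remark 5.1** Arguing directly at the unattained value, as is done for Pareto solutions in [7], avoids the distinction between $\alpha^*=\omega$ and $\alpha^*<\omega$ made in [6].

Two examples clarify the role of the qualification. In both, $\Omega=\mathbb R^n$, $m=1$, $\mathcal T=[-1,0]$ and $\mathcal V_1=[1,2]$. The data are smooth, so (A) and (B) hold. The first example is covered by Theorem 5.2 but not by [6, Theorem 5.2].

**Example 5.1** Let $n=1$, $f(x,\tau):=x+\tau$ and $h_1(x,u):=-ux^3$. Then $S=[0,\infty)$, $F(x)=x$, and $D_1(x)=\{-3x^2\}$ on $S$. Thus (RQ) fails only at $0$, which is the unique solution. This solution is not critical, since $\mathcal R(0)=1$. The inclusions in Theorem 5.2 still hold with $\bar x=0$, because all the sets involved are empty.

The second example shows that $(\mathrm{RQ})_\infty$ cannot be omitted.

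**Example 5.2** Let $n=2$, $f(x,\tau):=e^{x_1}+x_2+\tau$ and $h_1(x,u):=ux_2^2$. Then $S=\mathbb R\times\{0\}$, and $\alpha^*=0$ is not attained. On $S$ we have $D_1(x)=\{0\}$ and $\mathcal R(x)=\|(e^{x_1},1)\|\ge1$. Hence $\widetilde K^\infty_{\bar y}(\mathrm P)=K^\infty_{\bar y}(\mathrm P)=\emptyset$ for every $\bar y$. Statements (ii) and (iii) of Theorem 5.2 hold, while (i) does not.

## 6 Conclusions

Under (A), (B) and the robust qualification at infinity, the existence criteria of [6] follow from a Fritz John rule and the single inequality (3.3). The argument needs neither Ekeland's principle nor a multiplier rule for equality constraints. For an objective bounded below, it also shows that its limit inferior at infinity on an unbounded sublevel set is approached along a weak Palais–Smale sequence of tangency points.

We have treated scalar objectives only. It is natural to ask whether the penalty (1.1) also shortens the proofs for the vector problems in [7, 9].
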